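\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbf R}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ca}{\widehat{\mathcal C}_\alpha}
\newcommand{\Cak}{\widehat{\mathcal C}_{\alpha,k}}
\newcommand{\Xt}{X_{\rm test}}
\newcommand{\Yt}{Y_{\rm test}}
\newcommand{\nt}{n_{\rm ties}}

\title{Elementary Coverage Proofs for\\ Optimal Transport-based Conformal Prediction}
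\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport-based conformal prediction builds prediction regions by ranking multivariate scores against reference vectors. Thurin, Nadjahi and Boyer proved that these regions have finite-sample marginal coverage, and that a nearest-neighbor version has asymptotic conditional coverage. The second guarantee rests on the convergence of empirical transport maps and on the regularity of their limit. We give short, self-contained proofs of both guarantees. Marginal coverage, including the upper bound with ties, follows from a single count. For conditional coverage, we never introduce a population transport map. A monotonicity inequality, applied at two shifted points per coordinate, compares the rank of a new score directly with the ranks of the fitted scores. This argument needs neither convex supports nor bounds on the densities. It also gives convergence uniformly in the coverage level and conditionally on the calibration data.
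\end{abstract}

\section{Introduction}

Conformal Prediction \citep[CP,][]{vovk2005} turns the errors of a black-box model on held-out data into prediction sets with a prescribed coverage. It requires these errors, or \textit{non-conformity scores}, to be ordered. When the scores are vectors, \textit{Monge-Kantorovich (MK) ranks} \citep{chernozhukov2017,hallin2021} supply an order: each score is transported to a reference vector in the unit ball, and scores are compared through the norms of their images.

This idea was brought to CP by \citet{thurin2025} and by \citet{klein2025}. The former define two procedures, OT-CP and its input-adaptive version OT-CP+, and prove one theorem about each. Their Theorem~2.4 bounds the marginal coverage of OT-CP from both sides, by comparing the order statistics of two nested samples and then using a quantile lemma. Their Theorem~3.2 states that the conditional coverage of OT-CP+ converges to the nominal level. This second result lies much deeper. Its proof imports a consistency theorem for conditional center-outward quantiles \citep[Corollary~3.4]{delbarrio2024}, which in turn uses the continuity of population quantile maps, obtained from Monge-Amp\`ere regularity theory \citep{figalli2018,delbarrio2020}. The assumptions of convex support and of two-sided density bounds come from that theory.

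\paragraph{Contributions.\;}
We prove both theorems at full strength by studying one statistic, the number of calibration ranks strictly below the test rank.

For marginal coverage (Section~\ref{sec:method}), one two-sided inequality on this count gives both bounds together. No comparison of order statistics, separate quantile lemma or random tie-breaking is needed. The idea is the classical rank argument of \citet{vovk2005}, so our gain over textbook proofs is here only one of economy.

The substantial simplification concerns conditional coverage (Section~\ref{sec:reg}). The ranks of the scores used to fit the map have uniformly spread norms by construction. It is therefore enough to show that a new score receives nearly the same rank as a nearby fitted score. We prove this for \textit{every} bounded monotone map by a finite difference and a change of variables (Lemma~\ref{lem:monotone}). The existence, uniqueness, regularity and estimation of a population transport map all disappear from the proof, and so does the convergence analysis of the conformal threshold. What remains from the earlier argument is the classical consistency of scalar nearest-neighbor regression, for which we include a short proof. Proofs are gathered in Appendix~\ref{app:proofs}, and Appendix~\ref{app:related} compares them with the other available routes.

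\section{Methodology}\label{sec:method}

\subsection{Setting}

A predictor $\hat f:\mathcal X\to\mathcal Y$ and a measurable score function $s:\mathcal X\times\mathcal Y\to\R^d$ are fixed. The calibration set $\{(X_i,Y_i)\}_{i=1}^n$ is split into its first $n_1$ points, $\cD_1$, and its last $n_2$ points, $\cD_2$. The test point is $(\Xt,\Yt)$. We write $S_i=s(X_i,Y_i)$ and $N=n_2+1$, and $\|\cdot\|$ is the Euclidean norm. Reference vectors are independent of the data. Whenever an optimizer is not unique, it is selected by a fixed measurable rule.

\subsection{Optimal transport toolbox}

\begin{definition}[Empirical MK rank map]\label{def:rank}
Given scores $z_1,\dots,z_m\in\R^d$ and reference vectors $U_1,\dots,U_m$ in the closed unit ball, let $\psi$ minimize $\sum_i\psi(U_i)+\sum_i\psi^*(z_i)$ among proper lower semicontinuous convex functions, where $\psi^*$ is the Legendre transform. The rank map is
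\begin{equation}\label{eq:rank}
\RR(z)\in\operatorname*{argmax}_{u\in\{U_1,\dots,U_m\}}\big\{\langle u,z\rangle-\psi(u)\big\},\qquad z\in\R^d.
\end{equation}
\end{definition}

The standard reference vectors are $U_i=\frac im\theta_i$, with random unit vectors $\theta_i$. We use two properties of $\RR$. First, it is \textit{monotone}:
\begin{equation}\label{eq:monotone}
\langle\RR(z)-\RR(z'),\,z-z'\rangle\ge0\qquad\text{for all }z,z'\in\R^d.
\end{equation}
Indeed, \eqref{eq:rank} gives $\langle\RR(z)-\RR(z'),z\rangle\ge\psi(\RR(z))-\psi(\RR(z'))\ge\langle\RR(z)-\RR(z'),z'\rangle$.

Second, if $\sigma$ is an optimal assignment of the scores to the reference vectors for the quadratic cost, then $U_{\sigma(i)}$ attains the maximum in \eqref{eq:rank} at $z_i$. This is complementary slackness.\footnote{Linear programming duality gives $a_i,b_j$ with $a_i+b_j\ge\langle z_i,U_j\rangle$ and equality for $j=\sigma(i)$. The function $\varphi(u)=\max_i\{\langle z_i,u\rangle-a_i\}$ has $\varphi(U_j)\le b_j$ and $\varphi^*(z_i)\le a_i$. Comparing $\psi$ with $\varphi$ shows that the nonnegative terms $\psi(U_{\sigma(i)})+\psi^*(z_i)-\langle z_i,U_{\sigma(i)}\rangle$ have sum at most $0$, so they all vanish.} When the $z_i$ are distinct, we can thus arrange that
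\begin{equation}\label{eq:match}
\RR(z_i)=U_{\sigma(i)},\qquad i=1,\dots,m,
\end{equation}
by changing the selected maximizer at these $m$ points only. This preserves \eqref{eq:monotone}.

\subsection{OT-CP as a counting rule}\label{sec:otcp}

Given a level $\alpha\in[0,1]$, the OT-CP procedure of \citet{thurin2025} runs as follows.
\begin{enumerate}
\item \textbf{Ranking.} Fit the rank map $\RR_{n_1}$ to the scores of $\cD_1$, and set $T(x,y)=\|\RR_{n_1}(s(x,y))\|$.
\item \textbf{Calibration.} Let $T_1,\dots,T_{n_2}$ be the values of $T$ on $\cD_2$, and let $\rho_r$ be the $r$-th smallest of them. By convention, $\rho_0=-\infty$ and $\rho_N=+\infty$.
\item \textbf{Prediction.} Return $\Ca(x)=\{y:T(x,y)\le\rho_{\lceil\alpha N\rceil}\}$.
\end{enumerate}

Put $T_N=T(\Xt,\Yt)$, and for $1\le i\le N$ define
\[
L_i=\#\{j\le N:T_j<T_i\}.
\]
We have $T_N\le\rho_r$ exactly when fewer than $r$ calibration values lie strictly below $T_N$. Since $L_N$ is an integer, this means
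\begin{equation}\label{eq:count}
\Yt\in\Ca(\Xt)\quad\Longleftrightarrow\quad L_N<\alpha N.
\end{equation}
Both coverage theorems thus say that $L_N/N$ is nearly uniform on $[0,1]$.

\subsection{Coverage guarantees}

\begin{theorem}[Marginal coverage; {\citealp[Theorem~2.4]{thurin2025}}]\label{thm:marginal}
Assume that the calibration points and the test point are exchangeable, and let $\nt$ be the largest multiplicity of a value among $T_1,\dots,T_N$. For every $\alpha\in[0,1]$,
\[
\alpha\ \le\ \PP\big(\Yt\in\Ca(\Xt)\big)\ \le\ \alpha+\frac{\EE[\nt]}{n_2+1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:marginal}. The original statement has $\nt$ in place of $\EE[\nt]$. As the multiplicity is random and the coverage probability is not, $\nt$ has to be read there as an almost sure bound on the multiplicity, and Theorem~\ref{thm:marginal} implies that version.

\begin{remark}[Other scores]
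The proof uses only that the function $T$ is built from $\cD_1$ and from randomness independent of the data. It therefore also covers OT-CP+, as well as the classification scores and positive reference vectors of \citet[Section~4]{thurin2025}.
\end{remark}

\section{Multi-Output Regression}\label{sec:reg}

We now take $\mathcal X=\R^\ell$. The score of interest is the residual $s(x,y)=y-\hat f(x)$, although its form plays no role below.

\subsection{The adaptive procedure OT-CP+}

For an input $x$, take its $k$ nearest neighbors in $\cD_1$, breaking distance ties by index or by an independent random order. Let $\RR_k(\cdot\,|\,x)$ be the rank map from their scores to reference vectors $U_1,\dots,U_k$. OT-CP+ is the procedure of Section~\ref{sec:otcp} with
\[
T(x,y)=\big\|\RR_k\big(s(x,y)\,|\,x\big)\big\|.
\]
Its prediction region, denoted by $\Cak(x)$, again satisfies \eqref{eq:count}.

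All we ask of the reference vectors is that their norms become uniformly spread:
\begin{equation}\label{eq:ref}
\EE[\eta]\longrightarrow0,\qquad\text{where}\quad\eta=\sup_{t\in[0,1]}\Big|\tfrac1k\#\{i:\|U_i\|<t\}-t\Big|.
\end{equation}
The standard choice $U_i=\frac ik\theta_i$ has $\eta=1/k$. A uniform random subsample of $k$ out of $n_1$ standard vectors also satisfies \eqref{eq:ref} as $k\to\infty$. In that case the proportion at each $t$ has bias at most $1/n_1$ and variance at most $1/k$, and monotonicity in $t$ reduces the supremum to a finite grid.

\subsection{Asymptotic conditional coverage}

\begin{hyp}\label{hyp:density}
The calibration points and the test point are i.i.d. For almost every $x$, with respect to the law of $X_1$, the conditional law $P_x$ of $S_1$ given $X_1=x$ has a Lebesgue density $p_x$.
\end{hyp}

Assumption~3.1 of \citet{thurin2025} requires in addition that $P_x$ have convex support, and that $p_x$ be bounded above and away from zero on bounded parts of that support. The next result therefore contains their Theorem~3.2.

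\begin{theorem}[Conditional coverage]\label{thm:conditional}
Let $k\to\infty$ and $k/n_1\to0$ as $n_1\to\infty$, and suppose that Assumption~\ref{hyp:density} and \eqref{eq:ref} hold. Let $\cH$ be generated by $\Xt$, the calibration set, the reference vectors and the tie-breaking order. Then, as $n_1,n_2\to\infty$,
\[
\EE\bigg[\sup_{\alpha\in[0,1]}\Big|\PP\big(\Yt\in\Cak(\Xt)\,\big|\,\cH\big)-\alpha\Big|\bigg]\longrightarrow0.
\]
In particular, $\PP\big(\Yt\in\Cak(\Xt)\,\big|\,\Xt\big)\to\alpha$ in probability for every $\alpha\in[0,1]$.
\end{theorem}

The difficulty is that $\RR_k(\cdot\,|\,x)$ is discontinuous and depends on the data, while \eqref{eq:match} describes it only at the fitted scores. The following lemma deals with both points, because its bound does not depend on the map. We write $e_1,\dots,e_d$ for the canonical basis of $\R^d$.

\begin{lemma}[Average continuity of monotone maps]\label{lem:monotone}
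Let $\RR$ be a Borel map from $\R^d$ to the closed unit ball that satisfies \eqref{eq:monotone}. Let $(S,S')$ be any pair of random vectors such that $S$ has a density $p$. For every $h>0$,
\[
\EE\|\RR(S)-\RR(S')\|\ \le\ \omega(p,h)+2d\,\EE\min\Big\{1,\frac{\|S-S'\|}{h}\Big\},
\]
where $\omega(p,h)=\sum_{j=1}^d\int|p(z-he_j)-p(z+he_j)|\,dz$.
\end{lemma}

Note that $\omega(p,h)\le2d$, and that $\omega(p,h)\to0$ as $h\to0$ for every density $p$, by continuity of translations in $L^1$. The lemma is proved in Appendix~\ref{app:monotone}. In Appendix~\ref{app:conditional} we apply it with $S$ a new score and $S'$ a uniformly chosen fitted score, coupled so that they usually fall in the same small cube.

\section{Conclusion and perspectives}

The coverage guarantees of OT-CP and OT-CP+ use very little optimal transport. Marginal coverage uses none, and conditional coverage uses only \eqref{eq:monotone} and \eqref{eq:match}. In particular, Theorem~\ref{thm:conditional} remains true if \eqref{eq:rank} is replaced by any measurable monotone interpolation of the assignment with values in the unit ball. This leaves room to choose the interpolation for speed or for smoothness. Our argument controls the probability of the regions but does not identify their limiting shape, for which the convergence theory of transport maps is still the appropriate tool.

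\begin{thebibliography}{99}

\bibitem[Alberti and Ambrosio(1999)]{alberti1999}
Alberti, G. and Ambrosio, L. (1999). A geometrical approach to monotone functions in $\R^n$. \textit{Mathematische Zeitschrift}, 230:259--316.

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
Angelopoulos, A.~N., Barber, R.~F., and Bates, S. (2024). Theoretical foundations of conformal prediction. arXiv:2411.11824.

\bibitem[Barber et~al.(2021)]{barber2021}
Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. (2021). Predictive inference with the jackknife+. \textit{Annals of Statistics}, 49:486--507.

\bibitem[Carlier et~al.(2024)]{carlier2024}
Carlier, G., Delalande, A., and M\'erigot, Q. (2024). Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088.

\bibitem[Cazelles et~al.(2026)]{cazelles2026}
Cazelles, E., Pauwels, E., and Portales, L. (2026). Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366.

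\bibitem[Chernozhukov et~al.(2017)]{chernozhukov2017}
Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge-Kantorovich depth, quantiles, ranks and signs. \textit{Annals of Statistics}, 45:223--256.

\bibitem[Chernozhukov et~al.(2021)]{chernozhukov2021}
Chernozhukov, V., W\"uthrich, K., and Zhu, Y. (2021). Distributional conformal prediction. \textit{Proceedings of the National Academy of Sciences}, 118(48).

\bibitem[del Barrio et~al.(2020)]{delbarrio2020}
del Barrio, E., Gonz\'alez-Sanz, A., and Hallin, M. (2020). A note on the regularity of optimal-transport-based center-outward distribution and quantile functions. \textit{Journal of Multivariate Analysis}, 180:104671.

\bibitem[del Barrio et~al.(2024)]{delbarrio2024}
del Barrio, E., Gonz\'alez-Sanz, A., and Hallin, M. (2024). Nonparametric multiple-output center-outward quantile regression. \textit{Journal of the American Statistical Association}. Numbering as in arXiv:2204.11756.

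\bibitem[Devroye(1981)]{devroye1981}
Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. \textit{Annals of Statistics}, 9:1310--1319.

\bibitem[Evans and Gariepy(1992)]{evans1992}
Evans, L.~C. and Gariepy, R.~F. (1992). \textit{Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem[Figalli(2018)]{figalli2018}
Figalli, A. (2018). On the continuity of center-outward distribution and quantile functions. \textit{Nonlinear Analysis}, 177:413--421.

\bibitem[Hallin et~al.(2021)]{hallin2021}
Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \textit{Annals of Statistics}, 49:1139--1165.

\bibitem[Klein et~al.(2025)]{klein2025}
Klein, M., Bethune, L., Ndiaye, E., and Cuturi, M. (2025). Multivariate conformal prediction using optimal transport. arXiv:2502.03609.

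\bibitem[Kuchibhotla(2020)]{kuchibhotla2020}
Kuchibhotla, A.~K. (2020). Exchangeability, conformal prediction, and rank tests. arXiv:2005.06095.

\bibitem[Laplante(2026)]{laplante2026}
Laplante, F. (2026). A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852.

\bibitem[Lei et~al.(2018)]{lei2018}
Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.~J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. \textit{Journal of the American Statistical Association}, 113:1094--1111.

\bibitem[Ndiaye(2025)]{ndiaye2025}
Ndiaye, E. (2025). Beyond uncertainty sets: leveraging optimal transport to extend conformal predictive distributions to multivariate settings. arXiv:2511.15146.

\bibitem[Rockafellar(1970)]{rockafellar1970}
Rockafellar, R.~T. (1970). \textit{Convex Analysis}. Princeton University Press.

\bibitem[Segers(2022)]{segers2022}
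Segers, J. (2022). Graphical and uniform consistency of estimated optimal transport plans. arXiv:2208.02508.

\bibitem[Stone(1977)]{stone1977}
Stone, C.~J. (1977). Consistent nonparametric regression. \textit{Annals of Statistics}, 5:595--620.

\bibitem[Thurin et~al.(2025)]{thurin2025}
Thurin, G., Nadjahi, K., and Boyer, C. (2025). Optimal transport-based conformal prediction. arXiv:2501.18991.

\bibitem[Vovk et~al.(2005)]{vovk2005}
Vovk, V., Gammerman, A., and Shafer, G. (2005). \textit{Algorithmic Learning in a Random World}. Springer.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Zhang, C., Ren, H., Wang, Z., Bao, Y., and Zou, C. (2026). Minimum volume optimal transport for multivariate conformal prediction. arXiv:2610.14907.

\end{thebibliography}

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:marginal} (marginal coverage)}\label{app:marginal}

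\begin{proof}
Sort $T_1,\dots,T_N$ in nondecreasing order. If $T_i$ lands in position $q$, it is preceded by $q-1$ values, of which at most $\nt-1$ equal it. Hence
\[
q-\nt\ \le\ L_i\ \le\ q-1.
\]
So $L_i<\alpha N$ holds if $q\le\lceil\alpha N\rceil$, and only if $q<\alpha N+\nt$. Counting positions,
\[
\alpha N\ \le\ \#\{i:L_i<\alpha N\}\ \le\ \alpha N+\nt.
\]
Swapping the test point with the $i$-th point of $\cD_2$ preserves the law of the data, leaves the function $T$ unchanged, and exchanges $L_i$ with $L_N$. The middle term therefore has expectation $N\,\PP(L_N<\alpha N)$. Take expectations, divide by $N$ and use \eqref{eq:count}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:monotone} (average continuity)}\label{app:monotone}

\begin{proof}
Let $\RR^j$ be the $j$-th coordinate of $\RR$. For $z,z'\in\R^d$, monotonicity and $\|\RR\|\le1$ give
\[
0\le\langle\RR(z+he_j)-\RR(z'),\,he_j+z-z'\rangle\le h\big(\RR^j(z+he_j)-\RR^j(z')\big)+2\|z-z'\|.
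\]
Together with the same computation for $-e_j$, this yields
\[
\RR^j(z-he_j)-\frac{2\|z-z'\|}{h}\ \le\ \RR^j(z')\ \le\ \RR^j(z+he_j)+\frac{2\|z-z'\|}{h}.
\]
The case $z'=z$ reads $\RR^j(z-he_j)\le\RR^j(z)\le\RR^j(z+he_j)$. Subtracting, and recalling that $|\RR^j(z)-\RR^j(z')|\le2$ in any case, we get
\[
|\RR^j(z)-\RR^j(z')|\le\RR^j(z+he_j)-\RR^j(z-he_j)+2\min\Big\{1,\frac{\|z-z'\|}{h}\Big\}.
\]
Put $(z,z')=(S,S')$ and take expectations. By a change of variables,
\[
\EE\big[\RR^j(S+he_j)-\RR^j(S-he_j)\big]=\int\RR^j(z)\big(p(z-he_j)-p(z+he_j)\big)\,dz.
\]
Use $|\RR^j|\le1$ and sum over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conditional} (asymptotic conditional coverage)}\label{app:conditional}

For a random variable $Z$ in $[0,1]$, we measure the distance to uniformity by
\[
\kappa(Z)=\sup_{t\in[0,1]}|\PP(Z<t)-t|,
\]
and we write $\kappa(Z\,|\,\cH)$ for the same quantity under the conditional law given $\cH$. If $Z'$ also takes values in $[0,1]$, then
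\begin{equation}\label{eq:kappa}
\kappa(Z)\le\kappa(Z')+2\sqrt{\EE|Z-Z'|}.
\end{equation}
Indeed, for $\delta>0$, the inclusions $\{Z'<t-\delta\}\subset\{Z<t\}\subset\{Z'<t+\delta\}$ hold outside the event $\{|Z-Z'|>\delta\}$. Markov's inequality gives $\kappa(Z)\le\kappa(Z')+\delta+\EE|Z-Z'|/\delta$, and we optimize over $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:conditional}]
By \eqref{eq:count}, we must show that $\EE\,\kappa(L_N/N\,|\,\cH)\to0$. We apply \eqref{eq:kappa} twice.

\medskip
\textit{Step 1: $T_N$ is nearly uniform given $\cH$.} Fix $h>0$ and partition $\R^d$ into half-open cubes $Q$ of diameter $h^2$. Let $\nu_x$ be the empirical law of the scores of the $k$ neighbors of $x$, and set
\[
\Delta(x)=\sum_Q\big(P_x(Q)-\nu_x(Q)\big)_+.
\]
Condition on $\cH$ and write $x=\Xt$. The map $\RR=\RR_k(\cdot\,|\,x)$ is now fixed, and $T_N$ has the law of $\|\RR(S)\|$ with $S\sim P_x$. This law is unaffected by changing $\RR$ at finitely many points, and the scores are almost surely distinct, so we may assume \eqref{eq:match}. For $S'\sim\nu_x$, we then have $\kappa(\|\RR(S')\|)=\eta$.

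Couple $S$ and $S'$ by pairing mass $\min\{P_x(Q),\nu_x(Q)\}$ inside each cube $Q$, and pairing the remaining mass $\Delta(x)$ arbitrarily. Then $\EE\min\{1,\|S-S'\|/h\}\le h+\Delta(x)$. Lemma~\ref{lem:monotone} and \eqref{eq:kappa} give
\[
\kappa(T_N\,|\,\cH)\le\eta+2\sqrt{\omega(p_x,h)+2dh+2d\,\Delta(x)}.
\]
Let $\varepsilon_{n_1}=\EE\,\kappa(T_N\,|\,\cH)$, which does not depend on $n_2$. By Jensen's inequality,
\begin{equation}\label{eq:eps}
\varepsilon_{n_1}\le\EE[\eta]+2\sqrt{\EE\,\omega(p_{\Xt},h)+2dh+2d\,\EE\,\Delta(\Xt)}.
\end{equation}
For each cube, $\nu_x(Q)$ is the nearest-neighbor regression estimate of $P_x(Q)$, with responses $\mathbf 1\{S_i\in Q\}$. By Stone's theorem (Lemma~\ref{lem:stone}), $\EE(P_{\Xt}(Q)-\nu_{\Xt}(Q))_+\to0$. These terms are bounded by $\PP(S_1\in Q)$, which sums to $1$, so $\EE\,\Delta(\Xt)\to0$ by dominated convergence. Dominated convergence also gives $\EE\,\omega(p_{\Xt},h)\to0$ as $h\to0$. Letting $n_1\to\infty$ and then $h\to0$ in \eqref{eq:eps}, we obtain $\varepsilon_{n_1}\to0$.

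\medskip
\textit{Step 2: $L_N/N$ is close to $T_N$.} Let $\cG\subset\cH$ be generated by $\cD_1$, the reference vectors and the tie-breaking order. Given $\cG$, the variables $T_1,\dots,T_N$ are i.i.d. Put $F(t)=\PP(T_N<t\,|\,\cG)$. The tower property gives $\sup_{t\in[0,1]}|F(t)-t|\le\EE[\kappa(T_N\,|\,\cH)\,|\,\cG]$, so
\[
\EE|F(T_N)-T_N|\le\varepsilon_{n_1}.
\]
Given $\cG$ and $T_N$, the count $L_N$ is binomial with parameters $n_2$ and $b=F(T_N)$. Hence
\[
\EE\Big(\frac{L_N}{N}-F(T_N)\Big)^2=\frac{\EE[n_2\,b(1-b)+b^2]}{N^2}\le\frac1N.
\]
Thus $\EE|L_N/N-T_N|\le\varepsilon_{n_1}+N^{-1/2}$. Applying \eqref{eq:kappa} conditionally on $\cH$, and then Jensen's inequality,
\[
\EE\,\kappa(L_N/N\,|\,\cH)\le\varepsilon_{n_1}+2\sqrt{\varepsilon_{n_1}+N^{-1/2}}\longrightarrow0.
\]
The last assertion of the theorem follows because conditional expectation given $\Xt$ is a contraction in $L^1$.
\end{proof}

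\begin{remark}
If the reference vectors are redrawn independently for each query, regard each draw as an extra component of the query input, ignored in the search for neighbors. The proofs of both theorems then apply as written, with the reference vectors left out of $\cG$.
\end{remark}

\subsection{Consistency of nearest-neighbor averages}\label{app:stone}

Step~1 uses the following classical fact. We prove it for completeness, following the approach of \citet{devroye1981} through differentiation of measures.

\begin{lemma}[\citealp{stone1977}]\label{lem:stone}
Let $(X,\xi),(X_1,\xi_1),\dots,(X_{n_1},\xi_{n_1})$ be i.i.d.\ in $\R^\ell\times[0,1]$, and let $m(x)=\EE[\xi\,|\,X=x]$. Let $I(x)$ index the $k$ nearest neighbors of $x$, with ties broken by index or by an independent random order. If $k\to\infty$ and $k/n_1\to0$, then
\[
\EE\Big|\frac1k\sum_{i\in I(X)}\xi_i-m(X)\Big|\longrightarrow0.
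\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $X$. The Lebesgue-Besicovitch differentiation theorem \citep[Section~1.7]{evans1992} states that, for $\mu$-almost every $x$ in the support of $\mu$, the $\mu$-average of $g=|m-m(x)|$ over the closed ball $B(x,r)$ tends to $0$ as $r\to0$. By dominated convergence, it suffices to prove the claim with $X$ replaced by one such $x$. Given $\delta>0$, choose $r_0>0$ such that $\int_Bg\,d\mu\le\delta\mu(B)$ for all closed balls $B$ centered at $x$ of radius at most $r_0$. By monotone convergence, the same holds for open balls.

Given the inputs and the tie-breaking order, the $\xi_i$ are independent with means $m(X_i)$. Therefore
\[
\EE\Big|\frac1k\sum_{i\in I(x)}\xi_i-m(x)\Big|\le\frac1{\sqrt k}+\int g\,w\,d\mu,
\qquad w(v)=\frac1k\sum_{i=1}^{n_1}\PP\big(i\in I(x)\,\big|\,X_i=v\big).
\]
The weight $w$ satisfies $\int w\,d\mu=1$ and is a nonincreasing function of $\|v-x\|$. Each nonempty set $\{w>t\}\cap B(x,r_0)$ is thus a ball centered at $x$, and integrating over $t>0$ gives $\int_{B(x,r_0)}g\,w\,d\mu\le\delta$. Since $g\le1$, the rest of the integral is at most the expected fraction of neighbors outside $B(x,r_0)$. This is at most the probability that $B(x,r_0)$ contains fewer than $k$ inputs, which tends to $0$ because $\mu(B(x,r_0))>0$ and $k/n_1\to0$. As $\delta$ is arbitrary, the claim follows.
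\end{proof}

\section{Related works on coverage proofs}\label{app:related}

\textit{Rank-counting approaches.} The lower bound in Theorem~\ref{thm:marginal} is the basic validity property of CP \citep{vovk2005}, and the upper bound without ties appears in \citet{lei2018}. See \citet{kuchibhotla2020} for the role of splitting and \citet{angelopoulos2024} for a textbook account. Bounding deterministically the number of points that would be rejected, and then invoking exchangeability, is also the method of \citet{barber2021}. \citet{ndiaye2025} obtains marginal coverage without splitting, for a different procedure that includes the candidate score in the assignment.

\textit{Approaches through convergence of transport maps.} Corollary~3.4 of \citet{delbarrio2024}, on which \citet{thurin2025} rely, assumes convex supports and two-sided density bounds. Without these, their Remark~3.5 gives a one-sided bound along subsequences. Monge-Amp\`ere regularity could be avoided through the general consistency theorem of \citet{segers2022}, which uses uniqueness of the limiting cyclically monotone coupling and graphical convergence of maximal monotone mappings. For compact supports and a bounded source density, \citet{cazelles2026} give rates for the estimator \eqref{eq:rank} through an error bound for the dual problem. \citet{zhang2026} prove conditional coverage for a related conformal method, taking consistency of the estimated rank norms as an assumption. All these arguments compare the empirical map with a population map. Ours compares the empirical map with its own translates.

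\textit{Approaches through stability of pushforwards.} The closest result to Lemma~\ref{lem:monotone} is that of \citet{carlier2024}. They prove a sharp H\"older bound in Wasserstein distance for the pushforward by the subdifferential of a Lipschitz convex function, on a ball and with a bounded density. Their proof also separates close pairs from distant pairs. It handles the close pairs by a covering-number estimate for the near-singular set, obtained from a Poincar\'e inequality and a bound on the Laplacian. Lemma~\ref{lem:monotone} does not aim at sharp exponents. It replaces that estimate by a coordinatewise sandwich, which applies to all bounded monotone maps and all densities on $\R^d$. The sandwich is a relative of the classical bounds on subgradients by difference quotients \citep{rockafellar1970}, and reflects the local bounded variation of monotone maps \citep{alberti1999}. To our knowledge, it has not been used before to prove coverage.

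\textit{Pivotal-score approaches.} Step~2 of Appendix~\ref{app:conditional} is a short version of a known principle: a scalar score whose conditional law is nearly uniform yields nearly exact conditional coverage. This principle underlies distributional conformal prediction \citep{chernozhukov2021}, and is studied further by \citet{laplante2026}.

\end{document}
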